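# Polynomial-time Bayesian data assimilation through shocks for Burgers' equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the posterior distribution of the initial condition of the forced inviscid Burgers equation can be sampled in polynomial time, with error measured in total variation. The result covers uniformly convex fluxes, Markov priors such as those of total generalized variation (TGV) regularization, and noisy point observations taken at random positions and arbitrarily many times. It requires no initial guess, no identifiability and no regularity of the true state. The main tool is an exact recursion that sums over all the ways in which fronts can merge. For distributed observations the guarantee holds for all data, and the recursion also solves the 4D-VAR problem globally. Finally, we show that sampling is NP-hard if point sensors may be placed arbitrarily, already with two observation times.

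## 1. Introduction

In data assimilation, the initial condition of an evolution equation is inferred from prior knowledge and from scattered, noisy observations of the solution. The complete answer is the posterior distribution, which carries both the forecast and its uncertainty. The variational method known as 4D-VAR aims at its mode, the maximum a posteriori (MAP) estimator.

The standard test case for flows with sharp fronts is

$$
\begin{cases}
\partial_t y+\partial_x g(y)=f &\text{in }(0,1)\times(0,T),\\
y=0&\text{on }\{0,1\}\times(0,T),\\
y(\cdot,0)=u&\text{in }(0,1),
\end{cases}\tag{1}
$$

where $g(y)=y^2/2$ gives the inviscid Burgers equation. Let $y_u$ be the entropy solution. Given a prior $\mu$ and observations $z_\nu$ at points $(x_\nu,t_\nu)$, with independent Gaussian errors of variance $\sigma^2$, the posterior is

$$
\pi(du)\propto e^{-\Phi(u)}\mu(du),\qquad \Phi(u)=\frac1{2\sigma^2}\sum_{\nu=1}^M\big(y_u(x_\nu,t_\nu)-z_\nu\big)^2. \tag{2}
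$$

Total variation regularization was used to recover fronts in [15]. De los Reyes and Loayza [13] replaced it by TGV [9] and identified the resulting problem with MAP estimation. For a finite difference model with a smoothed objective, they showed that the accumulation points of a Newton-type method are stationary. Their work leads to the question studied here: can the Bayesian problem itself be solved, for the entropy solution and at a guaranteed cost?

Shocks create several obstacles. The function $\Phi$ jumps when a shock crosses a sensor, and large sets of initial conditions produce the same later state [12]. Multiple minima of the misfit have been observed numerically [2]. Well-posedness and approximation of Bayesian inverse problems for conservation laws are established in [19], and approximate inference methods are developed in [17, 22]. To our knowledge, no polynomial bound on the cost of sampling the posterior was known. The convex reformulations in [1, 11] concern deterministic problems of a different form; the one in [1] has a single observation time.

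For smooth nonlinear inverse problems, polynomial-time sampling has been obtained from stability estimates and log-concavity near the true parameter [7, 20]. Such methods need a good starting point, and Markov chains started without one can take exponential time [4]. Wang [21] constructs starting points for coefficient identification problems, and notes in Section 1.5.4 that the approach seems difficult to apply to initial conditions. For (1), differentiability of the observations and identifiability both fail.

In this paper we show that (2) can nevertheless be sampled in polynomial time. If the sensor positions are independent and have bounded densities, our algorithm reaches expected total variation error $\varepsilon$ at a cost polynomial in $M$, in $1/\varepsilon$ and in the dimension of the prior (Theorem 2). This holds for every sample size and every true state, including bounded states that do not solve (1). It extends to Brownian and integrated Brownian priors on function space (Corollary 1). For observations distributed over intervals, sampling and global MAP estimation take polynomial time for all data (Theorem 3). With arbitrary point sensors and data, sampling is NP-hard (Theorem 4). The degrees of our polynomials are large, so the results settle a question of complexity and do not yet give a practical solver.

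The method rests on the classical fact that a characteristic absorbed by a shock never reappears [6]. A front is determined by the feet of the two characteristics that meet at it, together with the integral of $u$ between them. We show that the misfit is a sum of contributions of single fronts, and that the history of mergers is characterized uniquely by local inequalities. This allows us to sum over all initial conditions recursively. The summation follows the inside algorithm for context-free grammars [3], and the sampling step is the stochastic traceback used, for instance, in [14].

The paper is organized as follows. Section 2 sets up the Bayesian problem and Section 3 discretizes it. Section 4 solves the discretized problem exactly. Section 5 contains the error and cost estimates, and the last section proves the hardness result.

## 2. Bayesian estimation

### 2.1. State equation

Let $f$ be Lipschitz on $[0,1]\times[0,T]$. Let $g\in C^2(\mathbb R)$ satisfy $g(0)=g'(0)=0$ and $\kappa^{-1}\le g''\le\kappa$. All observation times lie in $[t_*,T]$, where $t_*>0$ is fixed.

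Let $L$ be the convex conjugate of $g$. For $u\in L^\infty(0,1)$ put $U(x)=\int_0^xu$ and $F(x,t)=\int_0^xf(\cdot,t)$. Define

$$
A(\xi,x,t)=\min_\gamma\int_0^t\big[L(\dot\gamma)+F(\gamma,s)\big]ds,\qquad
V_u(x,t)=\min_{\xi\in[0,1]}\big[U(\xi)+A(\xi,x,t)\big], \tag{3}
$$

where $\gamma$ ranges over the $H^1$ paths in $[0,1]$ with $\gamma(0)=\xi$ and $\gamma(t)=x$. The state is $y_u=\partial_xV_u$. This is the Lax–Oleinik description of the vanishing viscosity solution of (1); see [5, 18] for the boundary conditions. We take it as the definition of the state. To have a value at every interior point, we set

$$
y_u(x,t)=\limsup_{k\to\infty}k\big[V_u(x,t)-V_u(x-1/k,t)\big].
$$

Constants denoted by $C$ depend only on $g,f,t_*,T$ and on the fixed integers $d,r$ introduced below.

**Lemma 1.** *On $[0,1]^2\times[t_*,T]$, the function $A$ is Lipschitz in each variable, with a constant $Y\ge1$. If $\eta>0$ and $x\pm\eta\in[0,1]$, then*

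$$
A(\xi,x+\eta,t)+A(\xi,x-\eta,t)-2A(\xi,x,t)\le C\eta^{3/2}. \tag{4}
$$

*Consequently, for every $u$ and $t\in[t_*,T]$, the function $V_u(\cdot,t)$ satisfies the same inequality and $|y_u(\cdot,t)|\le Y$.*

*Proof.* We have $L(0)=L'(0)=0$ and $\kappa^{-1}\le L''\le\kappa$. Hence

$$
L(a)\ge \frac{a^2}{2\kappa},\qquad |L(a+b)-L(a)|\le\kappa|b|(|a|+|b|). \tag{5}
$$

A minimizing path $\gamma$ exists by the direct method. Comparison with the straight line gives $|A|\le C$ and $\int\dot\gamma^2\le C$.

For a Lipschitz function $\omega$, let $\gamma_\omega$ be the pointwise projection of $\gamma+\omega$ onto $[0,1]$. Then $|\gamma_\omega-\gamma|\le|\omega|$. Since $L\ge0=L(0)$, also $L(\dot\gamma_\omega)\le L(\dot\gamma+\dot\omega)$ almost everywhere. Taking $\omega$ affine and using (5) gives the Lipschitz bounds in $\xi$ and $x$.

To replace $t$ by $t'$, use the path $\gamma(\theta s)$ with $\theta=t/t'$. Its action is $\theta^{-1}\int_0^t[L(\theta\dot\gamma)+F(\gamma,s/\theta)]ds$, which is at most $A(\xi,x,t)+C|t-t'|$.

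Finally take $\omega(s)=\eta(1-(t-s)/\tau)_+$ with $\tau=t\sqrt\eta$. The paths $\gamma_{\pm\omega}$ bound the left side of (4) by $\kappa\eta^2/\tau+\|f\|_\infty\eta\tau\le C\eta^{3/2}$. Both properties in $x$ pass to the minimum over $\xi$. ∎

### 2.2. Priors

We write $|\cdot|$ for the maximum norm of a vector. Fix integers $d,r\ge1$. A vector $v=(v_1,\dots,v_n)\in(\mathbb R^d)^n$ defines the initial condition whose value $u_j$ on $((j-1)/n,j/n)$ is the first coordinate of $v_j$. The other coordinates are auxiliary variables.

**Definition 1.** A *Markov prior* with integer parameter $\Lambda\ge1$ is a probability measure $\mu(dv)\propto e^{-\Psi(v)}dv$, where

$$
\Psi(v)=\sum_{j=1}^n\psi_j(v_{\max(1,j-r)},\dots,v_j)
$$

satisfies

$$
|\Psi(v)-\Psi(v')|\le\Lambda(1+|v|+|v'|)|v-v'|,\qquad \Psi(v)\ge\Psi(0)+|v|/\Lambda-\Lambda. \tag{6}
$$

No convexity is required. We regard (2) as a measure on $v$. The TGV model of [13] corresponds to $v_j=(u_j,w_j)$ and

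$$
\Psi=\frac12(u-u^b)^TB^{-1}(u-u^b)+\alpha\sum_{j=1}^{n-1}|n(u_{j+1}-u_j)-w_j|+\beta\sum_{j=1}^{n-2}n|w_{j+1}-w_j|+|w_n|.
$$

Here $u^b$ is the background, $B$ is its covariance, and $w_n$ is a dummy variable. This is a Markov prior when $B^{-1}$ has bandwidth at most $r$. Since $|w_j|\le|n(u_{j+1}-u_j)-w_j|+2n|u|$ for $j<n$, one can take $\Lambda$ polynomial in $n,\alpha,1/\alpha,\beta,|u^b|,\|B\|$ and $\|B^{-1}\|$. The Gaussian term alone, or with a total variation term, gives further examples.

**Lemma 2.** *For $K>0$ and $\mathcal B=[-K,K)^{nd}$, a Markov prior satisfies*

$$
\mu(\mathcal B^c)\le(2\Lambda nd)^{nd}e^{3\Lambda-K/(2\Lambda)}.
$$

*Proof.* Normalize $\Psi(0)=0$. On $[-1,1]^{nd}$ we have $\Psi\le2\Lambda$, so $\int e^{-\Psi}\ge2^{nd}e^{-2\Lambda}$. On the other hand,

$$
\int_{\mathcal B^c}e^{-\Psi}\le e^{\Lambda-K/(2\Lambda)}\int e^{-|v|/(2\Lambda)}dv=e^{\Lambda-K/(2\Lambda)}(4\Lambda)^{nd}(nd)!.
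$$

Dividing gives the claim. ∎

The total variation distance $d_{TV}$ is half the $L^1$ distance between densities. If two probability measures have densities proportional to $f_1$ and $f_2$, the triangle inequality gives

$$
d_{TV}\le\frac{\int|f_1-f_2|}{\int f_1}. \tag{7}
$$

In particular, $d_{TV}\le2\theta$ if $|\log(f_1/f_2)|\le\theta\le1$.

The *cost* of an algorithm counts arithmetic operations, comparisons, draws of uniform random variables, and evaluations of $\exp$, $L$, $F$ and the $\psi_j$. Finite precision is discussed in Remark 1.

## 3. Discretize-then-sample approach

### 3.1. Discretization of the state equation

We discretize the variational formula (3), in the spirit of [8]. Choose an integer $q\ge3$ and a positive multiple $p$ of $q^6$. Set

$$
N=q^3,\qquad \Delta t=T/N,\qquad h=1/p,\qquad \eta=q^{-2}.
$$

For $i,k,l\in\{0,\dots,p\}$ and $1\le m\le N$, define

$$
A^m(k,l)=\Delta t\Big[L\Big(\frac{(l-k)h}{\Delta t}\Big)+F(lh,m\Delta t)\Big],
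$$

$$
G^1=A^1,\qquad G^m(i,l)=\min_k\big[G^{m-1}(i,k)+A^m(k,l)\big]. \tag{8}
$$

Thus $G^m(i,l)$ is the least discrete action of a grid path from $ih$ to $lh$ in $m$ steps. It does not depend on $u$.

**Lemma 3.** *If $m\Delta t\ge t_*$, then $|G^m(i,l)-A(ih,lh,m\Delta t)|\le C/N$.*

*Proof.* Since $F$ is Lipschitz, the discrete action of a grid path differs from the action of its piecewise affine interpolant $\bar\gamma$ by at most $C\Delta t(1+\int|\dot{\bar\gamma}|)$.

Take a minimizer $\gamma$ for $A$ and interpolate it affinely between the time nodes. By Jensen's inequality, neither $\int L(\dot\gamma)$ nor $\int|\dot\gamma|$ increases. The integral of $F$ changes by at most $C\Delta t\int|\dot\gamma|\le C/N$. Now round the nodal values to the grid. Positions change by at most $h$, and slopes by at most $h/\Delta t\le C/N$. By (5), $G^m\le A+C/N$.

In particular $G^m\le C$, so an optimal grid path has $\int\dot{\bar\gamma}^2\le C$. The first observation then gives $A\le G^m+C/N$. ∎

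A discrete initial condition is a vector of *heights* $H=(H_0,\dots,H_p)$, which approximate the values $U(ih)$. The *foot* of the characteristic through node $l$ at step $m$ is

$$
\lambda^m(l)=\text{the smallest minimizer of }\ i\mapsto H_i+G^m(i,l).
$$

Let $\hat y^m(i,l)$ be the projection onto $[-Y,Y]$ of

$$
\frac{G^m(i,l+\eta/h)-G^m(i,l)}{\eta} \tag{9}
$$

if $lh+\eta\le1$, and let it be zero otherwise. The discrete state is

$$
\hat y_H(x,t)=\hat y^m(\lambda^m(l),l),\qquad l=\lfloor x/h\rfloor,\quad m=\lceil t/\Delta t\rceil. \tag{10}
$$

It depends on $H$ only through the feet.

**Proposition 1.** *Suppose that $h\|u\|_\infty\le1/N$ and $\max_i|H_i-U(ih)|\le1/N$. Then, with a constant $C_1$ independent of $u,H,p,q$,*

$$
\|\hat y_H(\cdot,t)-y_u(\cdot,t)\|_{L^1(0,1)}\le C_1/q\qquad\text{for all }t\in[t_*,T].
$$

*Proof.* Write $V=V_u(\cdot,t)$, and let $D^+$ and $D^-$ be the forward and backward difference quotients with step $\eta$. Note that $\sqrt\eta=1/(N\eta)=1/q$.

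Fix a point $x\in[\eta,1-\eta]$ at which $V$ is differentiable. With $l,m$ as in (10), put $i=\lambda^m(l)$ and $W=U(ih)+A(ih,\cdot,t)$. Then $W\ge V$ everywhere. Comparing $i$ with the node closest to a minimizer $\xi$ in (3), and using Lemmas 1 and 3, we obtain $W(x)\le V(x)+C/N$. Together with (4), this gives, at $x$,

$$
D^+W\ge D^+V-C/q,\qquad D^+W\le D^-W+C/q\le D^-V+2C/q.
$$

By the same lemmas, the quotient (9) differs from $D^+W(x)$ by at most $C/q$.

For $0<\eta'\le\eta$, inequality (4) for $V$ shows that its forward quotient with step $\eta'$ exceeds the one with step $\eta'/2$ by at most $C\sqrt{\eta'}$. Summing over $\eta'=2^{-k}\eta$ yields $V'(x)\ge D^+V(x)-C/q$. In the same way, $V'(x)\le D^-V(x)+C/q$.

Since $|V'|\le Y$, projecting (9) onto $[-Y,Y]$ does not increase its distance from $V'(x)$. Therefore

$$
|\hat y_H(x,t)-y_u(x,t)|\le D^-V(x)-D^+V(x)+C/q.
$$

As $D^-V(x)=D^+V(x-\eta)$, the integral of $D^-V-D^+V$ over $[\eta,1-\eta]$ is at most $2Y\eta$. The two remaining intervals contribute at most $4Y\eta$ to the error. ∎

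### 3.2. Discretized data assimilation problem

Let $\mu$ be a Markov prior. Choose an integer $K\ge2$ and set

$$
p=nKq^6,\qquad \delta=(\Lambda Kq^3)^{-1}.
$$

For $v\in\mathcal B$, let $\hat v=\delta\lfloor v/\delta\rfloor$, let $\hat u$ be the corresponding initial condition, and put $H_i=\int_0^{ih}\hat u$. The hypotheses of Proposition 1 then hold for $u$ and $H$. Moreover, by (6),

$$
|\Psi(v)-\Psi(\hat v)|\le3\Lambda K\delta\le1/q. \tag{11}
$$

Let $\hat\Phi(\hat v)$ be the misfit with $y_u$ replaced by $\hat y_H$. The discretized prior and posterior are

$$
\hat\mu(dv)\propto\mathbf 1_{\mathcal B}(v)e^{-\Psi(\hat v)}dv,\qquad \hat\pi(dv)\propto e^{-\hat\Phi(\hat v)}\hat\mu(dv).
$$

Grouping the observations according to the indices $(l,m)$ in (10), we can write

$$
\hat\Phi=\sum_{m=1}^N\sum_{l=0}^p\varphi^m(\lambda^m(l),l), \tag{12}
$$

where the tables $\varphi^m(i,l)$ are computed from the data and do not depend on $v$.

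We place this problem in a general form. There are disjoint, nonempty finite *layers* $\mathcal S_0,\dots,\mathcal S_p$, and two end layers $\mathcal S_{-1}=\{\bot\}$ and $\mathcal S_{p+1}=\{\top\}$. Their elements are called *vertices*, and $S$ denotes their total number. A vertex $a$ has a layer index $i(a)$ and, unless it is an end vertex, a height $H(a)$. Weights $P(a,b)\ge0$ are given, which vanish unless $i(b)=i(a)+1$.

A *configuration* $\mathbf a=(a_{-1},\dots,a_{p+1})$ selects one vertex in each layer. It determines heights $H_i=H(a_i)$, hence feet, and has the weight

$$
\mathcal W(\mathbf a)=e^{-\hat\Phi}\prod_{i=0}^{p+1}P(a_{i-1},a_i). \tag{13}
$$

To represent $\hat\pi$, put $j(i)=\lceil in/p\rceil$. Layer $0$ has one vertex, of height zero. For $1\le i\le p$, a vertex of layer $i$ consists of a height in $h\delta\mathbb Z\cap[-K,K]$ and of values for the lattice vectors $\hat v_j$ with $\max(1,j(i)-r+1)\le j\le j(i)$.

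For $b$ in such a layer, set $P(a,b)=0$ unless $a$ and $b$ agree on their common vectors and $H(b)=H(a)+h\hat u_{j(i)}$. In that case set $P(a,b)=e^{-\psi_{j(i)}}$ if $j(i)>j(i-1)$, and $P(a,b)=1$ otherwise. The two vertices together contain all arguments of $\psi_{j(i)}$. Edges at the end vertices have weight one.

Configurations of positive weight now correspond bijectively to lattice points $\hat v\in\mathcal B$, with $\mathcal W=e^{-\hat\Phi(\hat v)-\Psi(\hat v)}$. The number of vertices is polynomial:

$$
S\le2+(p+1)(2Kp/\delta+1)(2K/\delta)^{dr}. \tag{14}
$$

## 4. Front recursion

There are exponentially many configurations, and each term of (12) may depend on all the heights. In this section we show that the weights (13) can still be summed exactly at polynomial cost.

### 4.1. Structure of the fronts

Fix a configuration. We call $0,\dots,p$ *sites*, and $-1,p+1$ *end indices*. For sites $i<j$, we say that $i$ *beats* $j$ at $(l,m)$ if

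$$
H_i+G^m(i,l)\le H_j+G^m(j,l), \tag{15}
$$

and that $j$ beats $i$ otherwise. This is a strict total order on the sites, whose first element is $\lambda^m(l)$. By convention, every site beats both end indices.

For $1\le m\le N$, the *front position* $s^m_{ij}$ is the number of nodes $l$ satisfying (15). We also set $s^m_{-1,j}=0$ for all $j\ge0$, and $s^m_{i,p+1}=p+1$ for all sites $i$. The number $s^m_{ij}$ depends only on the two vertices $a_i,a_j$, so we also write it as $s^m(a_i,a_j)$.

Let $\mathcal K^m$ consist of the range of $\lambda^m$ and the two end indices. We complete this family by $\mathcal K^0=\{-1,\dots,p+1\}$ and $\mathcal K^{N+1}=\{-1,p+1\}$.

The first lemma collects standard consequences of the Monge inequality [10] and of dynamic programming.

**Lemma 4.** *For $1\le m\le N$ the following hold.*

1. *If $i<j$ are sites, then $i$ beats $j$ at $(l,m)$ if and only if $l<s^m_{ij}$. In particular, $\lambda^m$ is nondecreasing.*
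2. *If $-1\le i<k<j\le p+1$, then $k$ beats both $i$ and $j$ at $(l,m)$ if and only if $s^m_{ik}\le l<s^m_{kj}$.*
3. *$\mathcal K^m\subseteq\mathcal K^{m-1}$.*

*Proof.* Convexity of $L$ gives

$$
A^m(k,l)+A^m(k',l')\le A^m(k,l')+A^m(k',l)\qquad(k\le k',\ l\le l').
$$

Let $i<j$ and $l\le l'$, and take optimal grid paths from $i$ to $l'$ and from $j$ to $l$. Their pointwise minimum joins $i$ to $l$, and their pointwise maximum joins $j$ to $l'$. By the inequality above, the total action does not increase. Hence $G^m(i,l)-G^m(j,l)$ is nondecreasing in $l$. This proves statement 1, and statement 2 follows.

Statement 3 is trivial for $m=1$. For $m\ge2$, let $i=\lambda^m(l)$ and choose $k$ attaining the minimum for $G^m(i,l)$ in (8). A site that beats $i$ at $(k,m-1)$ would also beat it at $(l,m)$. Therefore $i=\lambda^{m-1}(k)$. ∎

The next lemma is the main step. It characterizes the entire family $(\mathcal K^m)$ by two inequalities for each site, both imposed at the step at which the site disappears. To treat the first and last steps uniformly, put $s^0_{ij}=j$ and $s^{N+1}_{ij}=0$.

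**Lemma 5.** *Let*

$$
\{-1,\dots,p+1\}=\mathcal J^0\supseteq\mathcal J^1\supseteq\dots\supseteq\mathcal J^{N+1}=\{-1,p+1\}.
$$

*Then $\mathcal J^m=\mathcal K^m$ for all $m$ if and only if, for every $0\le m\le N$ and every $k\in\mathcal J^m\setminus\mathcal J^{m+1}$,*

$$
s^m_{k^-k}<s^m_{kk^+}, \tag{16}
$$

$$
s^{m+1}_{ik}\ge s^{m+1}_{kj}. \tag{17}
$$

*Here $k^-<k<k^+$ are the neighbours of $k$ in $\mathcal J^m$, and $i<k<j$ are the closest elements of $\mathcal J^{m+1}$ on either side of $k$.*

*Proof.* By our conventions, (16) always holds for $m=0$, and (17) always holds for $m=N$.

*Necessity.* Suppose the two families coincide. For $m\ge1$, a site $k\in\mathcal K^m$ beats both its neighbours at some node, so Lemma 4 gives (16).

Suppose that (17) fails for some $m<N$. Then $k$ beats both $i$ and $j$ at some $(l,m+1)$. As $i,j$ are consecutive in $\mathcal K^{m+1}$, either $\lambda^{m+1}(l)\le i$ or $\lambda^{m+1}(l)\ge j$. In the first case $i$ is a site, and monotonicity gives $l'\ge l$ with $\lambda^{m+1}(l')=i$. Thus $i$ beats $k$ at $l'$. By Lemma 4 it also does so at $l$, a contradiction. The second case is symmetric.

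*Sufficiency.* If $m<N$, condition (17) says that $k$ is beaten by $i$ or $j$ at every node of step $m+1$. Thus $k\notin\mathcal K^{m+1}$, and by Lemma 4 it belongs to no later set. It follows that

$$
\mathcal K^m\subseteq\mathcal J^m\qquad\text{for all }m. \tag{18}
$$

We prove equality by downward induction, starting from $m=N+1$. Let $1\le m\le N$ and assume $\mathcal J^{m+1}=\mathcal K^{m+1}$. Every site of $\mathcal J^{m+1}$ belongs to $\mathcal K^m$, so at some node of step $m$ it beats both its neighbours in $\mathcal J^m$. It therefore satisfies (16). The other sites of $\mathcal J^m$ satisfy (16) by hypothesis. Hence the positions of the fronts between consecutive elements of $\mathcal J^m$ increase strictly from left to right.

Let $k$ be a site of $\mathcal J^m$, and choose $l$ with $s^m_{k^-k}\le l<s^m_{kk^+}$. At $(l,m)$, each site of $\mathcal J^m$ to the left of $k$ is beaten by its right neighbour. Each site to the right of $k$ is beaten by its left neighbour. By (18) the foot lies in $\mathcal J^m$, so it equals $k$. Thus $\mathcal J^m=\mathcal K^m$. ∎

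We now distribute the misfit among the fronts. Put $R^m(i,s)=\sum_{0\le l<s}\varphi^m(i,l)$ for a site $i$, and $R^m(i,s)=0$ for an end index. For vertices with $i(a)<i(b)$, define

$$
\Gamma^m(a,b)=R^m\big(i(a),s^m(a,b)\big)-R^m\big(i(b),s^m(a,b)\big),\qquad1\le m\le N,
$$

and set $\Gamma^{N+1}=0$.

**Lemma 6.** *For every configuration,*

$$
\hat\Phi=\sum_{m=1}^N\ \sum_{i<j\text{ consecutive in }\mathcal K^m}\Gamma^m(a_i,a_j).
$$

*Proof.* By the last paragraph of the preceding proof, a site $k\in\mathcal K^m$ is the foot of the nodes $s^m_{k^-k}\le l<s^m_{kk^+}$. These intervals partition $\{0,\dots,p\}$. The contribution of step $m$ to (12) is therefore

$$
\sum_k\big[R^m(k,s^m_{kk^+})-R^m(k,s^m_{k^-k})\big].
$$

Collecting the two terms that belong to each front gives the result. ∎

### 4.2. The recursion

For vertices with $i(a)<i(b)$, set $Z^0(a,b)=P(a,b)$. For $0\le m\le N$, define

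$$
Z^{m+1}(a,b)=e^{-\Gamma^{m+1}(a,b)}\sum_{(c_0,\dots,c_k)}\ \prod_{j=1}^kZ^m(c_{j-1},c_j). \tag{19}
$$

The sum runs over all chains $a=c_0,\dots,c_k=b$, with $k\ge1$ and strictly increasing layer indices, such that

$$
s^m(c_{j-1},c_j)<s^m(c_j,c_{j+1}),\qquad s^{m+1}(a,c_j)\ge s^{m+1}(c_j,b)\qquad(0<j<k). \tag{20}
$$

For $m<N$, such a chain lists the fronts at step $m$ that merge into the front $(a,b)$ at step $m+1$.

**Theorem 1.** *For arbitrary layers, heights, nonnegative weights $P$ and real tables $\varphi^m$,*

$$
Z^{N+1}(\bot,\top)=\sum_{\mathbf a}\mathcal W(\mathbf a).
$$

*This number can be computed at cost $O(NS^4)$. If it is positive, the same cost suffices to draw a configuration with probability exactly proportional to $\mathcal W$, and to find a configuration maximizing $\mathcal W$.*

*Proof.* Expand $Z^{N+1}(\bot,\top)$ by repeated use of (19). A term first selects a chain from $\bot$ to $\top$, whose layer indices form a set $\mathcal J^N$. It then selects a chain between each two consecutive vertices, which gives $\mathcal J^{N-1}\supseteq\mathcal J^N$, and so on. The term vanishes unless $\mathcal J^0$ contains every index.

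The remaining terms correspond bijectively to pairs consisting of a configuration and a nested family $(\mathcal J^m)$, subject to (20). These are precisely conditions (16) and (17). By Lemma 5, every configuration occurs exactly once, with $\mathcal J^m=\mathcal K^m$. By Lemma 6, its term equals $\mathcal W(\mathbf a)$.

Next we count operations. Since $S\ge p+3$, the tables $G^m$, $s^m$ and $\Gamma^m$ cost $O(NS^3)$. Fix $m,a,b$. In what follows, $c,c',c''$ range over $a$, $b$ and the vertices of the intermediate layers, with $i(c'')<i(c)<i(c')$. Put $X(a,c')=Z^m(a,c')$. For $c\ne a$, put $X(c,c')=0$ if $s^{m+1}(a,c)<s^{m+1}(c,b)$, and otherwise

$$
X(c,c')=Z^m(c,c')\sum_{c'':\ s^m(c'',c)<s^m(c,c')}X(c'',c). \tag{21}
$$

By induction on the layer of $c$, the number $X(c,c')$ is the sum over the partial chains that start at $a$, end with $c,c'$, and satisfy (20) at their interior vertices. The sum in (19) is thus $\sum_cX(c,b)$.

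For each $c$, group the numbers $X(c'',c)$ by the value of $s^m(c'',c)\in\{0,\dots,p+1\}$ and form cumulative sums. This gives all $X(c,c')$ in $O(S)$ operations. Each triple $(m,a,b)$ therefore costs $O(S^2)$, and the total is $O(NS^4)$.

Relations (19) and (21) use only sums and products of nonnegative numbers. To sample, trace them backwards from $Z^{N+1}(\bot,\top)$. At a sum, choose a summand with probability proportional to its value. At a product, continue independently in every factor. By induction, each term of the full expansion is selected with probability proportional to its value. The selected term involves $O(Np)$ pairs of vertices, each found in $O(S)$ operations. Replacing sums by maxima, and random choices by maximizing ones, gives a largest term. ∎

Applied to the layers of Section 3.2, this gives an exact sampler for $\hat\pi$.

**Algorithm 1** (front recursion, with parameters $K$ and $q$).

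1. Compute $G^m$ from (8), and $\varphi^m$ from the observations.
2. Construct the layers and the tables $P$, $s^m$ and $\Gamma^m$.
3. Compute $Z^1,\dots,Z^{N+1}$ from (19) and (21).
4. Trace the recursion backwards to draw a lattice point $\hat v$.
5. Return a uniform point of $\hat v+[0,\delta)^{nd}$.

## 5. Convergence analysis

### 5.1. Point observations

Proposition 1 does not make $\Phi-\hat\Phi$ uniformly small, because some initial conditions place a shock next to a sensor. We therefore replace the observations one at a time. Each sensor position is independent of the posterior formed from the other observations, and this is enough to use the $L^1$ estimate.

**Theorem 2.** *Let $\mu$ be a Markov prior and let $t_1,\dots,t_M\in[t_*,T]$. Suppose that*

$$
z_\nu=y^\dagger(x_\nu,t_\nu)+\sigma\zeta_\nu,
$$

*where all $x_\nu$ and $\zeta_\nu$ are independent, each $\zeta_\nu$ is standard normal, and each $x_\nu$ has a density on $(0,1)$ bounded by $\rho$. Let $0<\varepsilon<1$. In each of the following cases, $K$ and $q$ can be chosen, independently of the data and of $y^\dagger$, so that the output law of Algorithm 1 satisfies*

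$$
\mathbb E\,d_{TV}(\pi,\hat\pi)\le\varepsilon.
$$

*(a) The function $y^\dagger$ is fixed and measurable with $|y^\dagger|\le Y$. This includes $y^\dagger=y_{u^\dagger}$ for every $u^\dagger\in L^\infty(0,1)$. The cost is at most $e^{C/\sigma^2}\,\mathrm{poly}(n,\Lambda,M,\rho,1/\varepsilon)$.*

*(b) We have $y^\dagger=y_{u^\dagger}$, with $u^\dagger$ drawn from the prior independently of the $x_\nu$ and $\zeta_\nu$. The cost is at most $\mathrm{poly}(n,\Lambda,M,\rho,1/\sigma,1/\varepsilon)$.*

*Proof.* (a) On $[-Y,Y]$, the function $\phi_\nu(y)=(y-z_\nu)^2/(2\sigma^2)$ has Lipschitz constant at most

$$
b_\nu=2Y/\sigma^2+|\zeta_\nu|/\sigma,
$$

and hence oscillation at most $2Yb_\nu$. Put

$$
\Theta=\mathbb E\big[(1+b_\nu)e^{2Yb_\nu}\big]\le2e^{C/\sigma^2}.
$$

First condition $\pi$ on $\mathcal B$. This changes it in total variation by

$$
\pi(\mathcal B^c)\le e^{\sup\Phi-\inf\Phi}\mu(\mathcal B^c)\le\mu(\mathcal B^c)\prod_\nu e^{2Yb_\nu},
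$$

whose expectation is at most $\Theta^M\mu(\mathcal B^c)$. Next replace $\Psi(v)$ by $\Psi(\hat v)$. By (7) and (11), the additional error is at most $2/q$. We arrive at $\pi_0\propto e^{-\Phi}\hat\mu$.

Let $\pi_\nu$ be obtained from $\pi_0$ by replacing $y_u$ with $\hat y_H$ in the first $\nu$ observations. Thus $\pi_M=\hat\pi$. Omitting observation $\nu$ from either $\pi_{\nu-1}$ or $\pi_\nu$ gives the same probability measure, which we call $\varpi_\nu$. Inequality (7), with reference measure $\varpi_\nu$, yields

$$
d_{TV}(\pi_{\nu-1},\pi_\nu)\le b_\nu e^{2Yb_\nu}\int_{\mathcal B}|y_u(x_\nu,t_\nu)-\hat y_H(x_\nu,t_\nu)|\,\varpi_\nu(dv).
$$

The measure $\varpi_\nu$ depends only on the other observations, so $\varpi_\nu$, $x_\nu$ and $b_\nu$ are independent. Integrating first in $x_\nu$ and applying Proposition 1, we bound the expectation by $\Theta\rho C_1/q$. Altogether,

$$
\mathbb E\,d_{TV}(\pi,\hat\pi)\le\Theta^M\mu(\mathcal B^c)+\frac{2+C_1M\rho\Theta}{q}.
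$$

By Lemma 2, this is at most $\varepsilon$ for

$$
K=\Big\lceil2\Lambda\Big(3\Lambda+nd\log(2\Lambda nd)+M\log\Theta+\log\frac2\varepsilon\Big)\Big\rceil,\qquad
q=\Big\lceil\frac{4+2C_1M\rho\Theta}{\varepsilon}\Big\rceil.
$$

The cost bound follows from Theorem 1 and (14).

(b) Let $\mathbb P$ be the joint law of $v$ and the observations $(x_\nu,z_\nu)_\nu$. Let $\hat{\mathbb P}$ be the joint law when $\mu$ and $y_u$ are replaced by $\hat\mu$ and $\hat y_H$. The conditional laws of $v$ given the observations are $\pi$ and $\hat\pi$, respectively.

Two normal laws with variance $\sigma^2$ and means $y,y'$ are at distance at most $|y-y'|/\sigma$. Changing first the prior and then the means, we obtain from (11) and Proposition 1

$$
d_{TV}(\mathbb P,\hat{\mathbb P})\le\mu(\mathcal B^c)+\frac2q+\frac{C_1M\rho}{\sigma q}.
$$

Let $\mathbb P'$ be the joint law with the observation marginal of $\mathbb P$ and the conditional law $\hat\pi$. The distance from $\mathbb P'$ to $\hat{\mathbb P}$ equals the distance between their observation marginals. Hence

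$$
\mathbb E\,d_{TV}(\pi,\hat\pi)=d_{TV}(\mathbb P,\mathbb P')\le2d_{TV}(\mathbb P,\hat{\mathbb P}).
$$

By Lemma 2, polynomially large $K$ and $q$ make this at most $\varepsilon$. ∎

Total variation does not increase under measurable maps. The same error bound therefore holds for the posterior law of any forecast, including the positions and strengths of shocks.

The result also extends to priors that are not tied to a mesh.

**Corollary 1.** *Fix $k\ge0$, and let the prior be the law of Brownian motion on $[0,1]$ integrated $k$ times. Let the observations be as in Theorem 2(a). At cost $e^{C/\sigma^2}\mathrm{poly}(M,\rho,1/\varepsilon)$, one can generate values of finitely many linear functionals of $u$ such that drawing $u$ from the prior, conditioned on these values, gives a law $\hat\pi$ with $\mathbb E\,d_{TV}(\pi,\hat\pi)\le\varepsilon$.*

*Proof.* Put $n=2Kq^3$. Let $v_j$ consist of the average of $u$ over the $j$-th cell and the values $u(j/n),\dots,u^{(k)}(j/n)$.

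Given the preceding vectors, $v_j$ is a linear function of $v_{j-1}$ with bounded coefficients, plus an independent centred Gaussian vector; here $v_0=0$. After scaling its coordinates by fixed powers of $n$, the covariance of this Gaussian vector is the Gram matrix of $s^a/a!$, $0\le a\le k+1$, in $L^2(0,1)$. That matrix is positive definite. Thus $v$ has density proportional to $e^{-\Psi}$, where $\Psi$ is a quadratic form of range $r=1$ with polynomially bounded coefficients. The covariance of $v$ has trace at most $Cn$, so $\Psi(v)\ge|v|^2/(Cn)$. Hence (6) holds with $\Lambda$ polynomial in $n$.

Apply Algorithm 1 to this vector. After drawing $u$ given $v$, the output law is proportional to

$$
\mathbf 1_{\mathcal B}(v)\,e^{\Psi(v)-\Psi(\hat v)-\hat\Phi(\hat v)}\mu(du).
$$

The event $\mathcal B'=\{\|u^{(k)}\|_\infty<K\}$ implies $v\in\mathcal B$ and $\|u\|_\infty<K$. By the reflection principle, its complement has prior probability at most $2e^{-K^2/2}$. As in the preceding proof, conditioning both $\pi$ and $\hat\pi$ on $\mathcal B'$ causes an expected error of at most $C\Theta^Me^{-K^2/2}$.

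On $\mathcal B'$ we have $|H_i-U(ih)|\le\delta+K/n\le1/N$, so Proposition 1 applies. The replacement argument gives the further error $(2+C_1M\rho\Theta)/q$. Neither error involves $n$, and suitable choices of $K$ and $q$ finish the proof. ∎

The final conditional law consists of independent, explicit Gaussian bridges on the cells and does not involve the data.

### 5.2. Distributed observations

We next replace (2) by the tracking functional

$$
\Phi(u)=\frac1{2\sigma^2}\sum_{\nu=1}^M\frac1{|I_\nu|}\int_{I_\nu}\big(y_u(x,t_\nu)-z_\nu\big)^2dx, \tag{22}
$$

where the $I_\nu\subseteq(0,1)$ are intervals of length at least $1/\rho$. No assumption is made on how the data arise.

**Theorem 3.** *For a Markov prior, the misfit (22) and $0<\varepsilon<1$, each of the following can be done at a cost polynomial in $n,\Lambda,M,\rho,1/\sigma,\max_\nu|z_\nu|$ and $1/\varepsilon$:*

1. *draw a sample whose law is within total variation distance $\varepsilon$ of the posterior;*
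2. *find $v^*$ with $J(v^*)\le\inf J+\varepsilon$, where $J=\Phi+\Psi$ is the 4D-VAR functional on $\mathbb R^{nd}$.*

*Proof.* The function $\hat y_H(\cdot,t)$ is constant on grid cells, so $\hat\Phi$ again has the form (12). Put $b=(Y+\max_\nu|z_\nu|)/\sigma^2$. The oscillation of $\Phi$ is at most $2YMb$. By Proposition 1 and (11),

$$
|J(v)-\hat\Phi(\hat v)-\Psi(\hat v)|\le\theta:=\frac{1+C_1Mb\rho}{q}\qquad(v\in\mathcal B).
$$

Choose $q$ so that $\theta\le\varepsilon/4$. Then $d_{TV}(\pi,\hat\pi)\le e^{2YMb}\mu(\mathcal B^c)+2\theta$, and Lemma 2 gives the first assertion.

If $K\ge\Lambda(\Lambda+2YMb)$, then (6) gives $J(v)\ge J(0)$ outside $\mathcal B$. The maximizing configuration of Theorem 1 therefore yields a lattice point $v^*$ with $J(v^*)\le\inf J+2\theta$. ∎

**Remark 1.** These bounds do not rely on infinite precision. The values of $L$ used in $A^m$ have second differences at least $(h/\Delta t)^2/\kappa$. Rounding $L$ and $F$ with a sufficiently small inverse-polynomial error therefore preserves Lemmas 3 and 4. Each term of the recursion is a product of $O(Np)$ factors $P$ and $e^{-\Gamma}$, and the recursion has no subtractions, so these factors are needed only to inverse-polynomial relative accuracy. For data of polynomial magnitude and polynomial-time computable $L,F,\psi_j$, polynomially many digits of the output are thus obtained in polynomially many bit operations.

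## 6. Arbitrary sensor positions

Theorem 2 has no worst-case counterpart unless $\mathrm{NP}=\mathrm{RP}$. Closely spaced sensors can restrict each shock to two narrow ranges of positions. When the shocks merge, conservation of mass adds up these binary choices.

**Theorem 4.** *Let $g(y)=y^2/2$, $f=0$ and $\sigma=1$. Under the prior, let $u_1,\dots,u_n$ be independent standard normal variables. Consider inputs consisting of $n$ and a precision $b$, both in unary, and a list of rational observations $(x_\nu,t_\nu,z_\nu)$ with $t_\nu\in\{1/2,2\}$. Suppose that a randomized polynomial-time Turing machine samples the posterior (2), rounded to $b$ binary places, within total variation distance $1/4$ on every input. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We reduce from the NP-complete Subset Sum problem [16]. Given positive integers $c_1,\dots,c_k$ and $c\le\sum_ic_i$, it asks whether $\sum_i\epsilon_ic_i=c$ for some $\epsilon\in\{0,1\}^k$. We may assume $k\ge3$. In this proof we set

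$$
n=2k,\qquad h=\frac1n,\qquad\theta=\frac{h^2}{100},\qquad\tau=\frac1{2k+2},\qquad\omega=\frac{\theta^2}{5\sum_ic_i}.
$$

Let $m_j=(j-\frac12)h$ and $\bar u_j=\frac12-m_j$. For $u\in\mathbb R^n$ define

$$
\chi_i=\frac{u_{2i-1}+u_{2i}-\bar u_{2i-1}-\bar u_{2i}}{4\omega},\qquad1\le i\le k.
$$

Here $A(\xi,x,t)=(x-\xi)^2/(2t)$, and $y_u(x,t)=(x-\xi)/t$ with $\xi$ the smallest minimizer in (3).

*The state near $\bar u$.* Suppose $|u-\bar u|\le\theta$. Then the $u_j$ are decreasing and $|u_j|\le1/2$. The concave function $U$ is the minimum of its affine pieces $U_j$. For $x\in[1/4,3/4]$, all points $x-u_j/2$ lie in $[0,1]$, and so

$$
V_u(x,\tfrac12)=\min_j\big[U_j(x)-u_j^2/4\big].
$$

On this interval $y_u(\cdot,\frac12)$ thus takes the successive values $u_1,\dots,u_n$. Its $j$-th shock is at $jh+(u_j+u_{j+1})/4$, within $\theta/2$ of $1/4+jh/2$. In particular, the shock between $u_{2i-1}$ and $u_{2i}$ is at

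$$
\bar s_i+\omega\chi_i,\qquad\bar s_i=\tfrac14+(i-\tfrac12)h. \tag{23}
$$

For $0<\xi<1$, the quotient $(U(\xi)-\xi U(1))/(\xi(1-\xi))$ is the mean of $u$ over $(0,\xi)$ minus its mean over $(\xi,1)$. Since $|u(x)-(\frac12-x)|\le h/2+\theta$, it is at least $\frac12-h-2\theta>\frac14$. Hence $\xi\mapsto U(\xi)+(x-\xi)^2/4$ lies above its chord and is minimal at an endpoint. At time $2$ there is therefore a single shock, between the states $x/2$ and $(x-1)/2$, located at

$$
\tfrac12+2U(1)=\tfrac12+8h\omega\sum_i\chi_i. \tag{24}
$$

*The observations.* We use three groups of sensors.

1. For each $j$, place $\theta^{-2}$ sensors at $(\frac14+\frac12m_j,\frac12)$, all with datum $\bar u_j$.
2. For each $i$, place four sensors at time $\frac12$ and positions $\bar s_i+\omega o$, where $o=-\tau,\ \tau,\ c_i-\tau,\ c_i+\tau$. Their data are $\bar u_{2i-1},\ \bar u_{2i},\ \bar u_{2i-1},\ \bar u_{2i}$, in this order.
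3. Place two sensors at time $2$ and positions $\frac12+8h\omega(c-\tau)$ and $\frac12+8h\omega(c+\tau)$, with data $\frac14$ and $-\frac14$.

Let $Q(u)$ be the sum of the squared residuals. If the residual at the $j$-th position of the first group is at most $\theta$ in absolute value, the corresponding minimizer $\xi$ lies within $\theta/2$ of $m_j$. It is then interior to cell $j$, so stationarity shows that the state at the sensor equals $u_j$. Hence $|u_j-\bar u_j|\le\theta$. It follows that $Q(u)>1$ whenever $|u-\bar u|>\theta$.

Now let $|u-\bar u|\le\theta$. The datum of each sensor in the last two groups corresponds to one side of the shock (23) or (24). Call the sensor *violated* if it sees the other side. Its residual is then at least $h-\theta$ in absolute value.

Among the four sensors for index $i$, exactly one is violated if

$$
\chi_i\in[-\tau,\tau)\cup[c_i-\tau,c_i+\tau),
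$$

and exactly two are violated otherwise. Neither sensor of the third group is violated if and only if $\sum_i\chi_i\in[c-\tau,c+\tau)$.

Call $u$ *good* if $|u-\bar u|\le\theta$ and exactly $k$ sensors are violated. For good $u$, round each $\chi_i$ to the nearest element $\epsilon_ic_i$ of $\{0,c_i\}$. Then

$$
\Big|\sum_i\epsilon_ic_i-c\Big|\le(k+1)\tau=\tfrac12,
$$

so $\epsilon$ solves the instance. Every $u\in\mathbb R^n$ that is not good satisfies

$$
Q(u)\ge(k+1)(h-\theta)^2\ge(k+0.98)h^2. \tag{25}
$$

*Concentration of the posterior.* Suppose that a solution $\epsilon$ exists. Consider the open cube of half-side $\omega\tau/k$ whose centre is obtained from $\bar u$ by adding $4\omega\epsilon_ic_i$ to coordinate $2i-1$, for each $i$. On this cube $|\chi_i-\epsilon_ic_i|<\tau/(2k)$ and $|u-\bar u|\le\theta^2$, so all its points are good. The $k$ violated residuals are at most $h+\theta^2$ in absolute value, and all others at most $\theta^2$. Thus

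$$
Q(u)\le n\theta^2+k(h+\theta^2)^2+(3k+2)\theta^4\le(k+0.01)h^2. \tag{26}
$$

The cube lies in $[-1,1]^n$ and has prior probability at least $p_0=(\omega\tau/(3k))^n$. Repeat the entire list of sensors $R=\lceil4n^2\log(10/p_0)\rceil$ times, so that $\Phi=RQ/2$. The resulting input has size polynomial in the binary length of the Subset Sum instance. By (25) and (26),

$$
\pi(u\text{ is not good})\le e^{-Rh^2/4}/p_0\le\tfrac1{10}.
$$

Choose $b$ with $2^{-b}\le\omega\tau$, so that rounding a good $u$ does not change the decoded vector $\epsilon$. Run the sampler, decode its output and check the subset sum. If a solution exists, one is found with probability at least $1-\frac1{10}-\frac14>\frac12$. If none exists, the check always fails. Hence Subset Sum belongs to $\mathrm{RP}$. ∎

## References

[1] Adimurthi, S. S. Ghoshal, and G. D. Veerappa Gowda. Finer analysis of characteristic curves and its application to shock profile, exact and optimal controllability of a scalar conservation law with strict convex flux. arXiv:1104.2421, 2011.

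[2] A. Apte, D. Auroux, and M. Ramaswamy. Variational data assimilation for discrete Burgers equation. *Electronic Journal of Differential Equations*, Conf. 19:15–30, 2010.

[3] J. K. Baker. Trainable grammars for speech recognition. *Journal of the Acoustical Society of America*, 65:S132, 1979.

[4] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philosophical Transactions of the Royal Society A*, 381, 2023.

[5] C. Bardos, A. Y. Le Roux, and J.-C. Nédélec. First order quasilinear equations with boundary conditions. *Communications in Partial Differential Equations*, 4:1017–1034, 1979.

[6] J. Bec and K. Khanin. Burgers turbulence. *Physics Reports*, 447:1–66, 2007.

[7] J. Bohr and R. Nickl. On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835, 2021.

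[8] A. Bouillard, E. Faou, and M. Zavidovique. Fast weak-KAM integrators for separable Hamiltonian systems. *Mathematics of Computation*, 85:85–117, 2016.

[9] K. Bredies, K. Kunisch, and T. Pock. Total generalized variation. *SIAM Journal on Imaging Sciences*, 3:492–526, 2010.

[10] R. E. Burkard, B. Klinz, and R. Rudolf. Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70:95–161, 1996.

[11] C. G. Claudel and A. M. Bayen. Convex formulations of data assimilation problems for a class of Hamilton–Jacobi equations. *SIAM Journal on Control and Optimization*, 49:383–402, 2011.

[12] R. M. Colombo and V. Perrollaz. Initial data identification in conservation laws and Hamilton–Jacobi equations. arXiv:1903.06448, 2019.

[13] J. C. De los Reyes and E. Loayza. Total generalized variation regularization in variational data assimilation for Burgers' equation. arXiv:1804.04447, 2018.

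[14] Y. Ding and C. E. Lawrence. A statistical sampling algorithm for RNA secondary structure prediction. *Nucleic Acids Research*, 31:7280–7301, 2003.

[15] M. A. Freitag, N. K. Nichols, and C. J. Budd. Resolution of sharp fronts in the presence of model error in variational data assimilation. *Quarterly Journal of the Royal Meteorological Society*, 139:742–757, 2013.

[16] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[17] J. Glaubitz, D. Sharp, M. Le Provost, and Y. M. Marzouk. Regularity-informed data assimilation: A hierarchical Bayesian approach to ensemble Kalman filtering for hyperbolic conservation laws. arXiv:2608.14840, 2026.

[18] P.-L. Lions. Neumann type boundary conditions for Hamilton–Jacobi equations. *Duke Mathematical Journal*, 52:793–820, 1985.

[19] S. Mishra, D. Ochsner, A. M. Ruf, and F. Weber. Well-posedness of Bayesian inverse problems for hyperbolic conservation laws. arXiv:2107.09701, 2021.

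[20] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society*, 26:1031–1112, 2024.

[21] S. Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007, 2026.

[22] T. Weiland and P. Hennig. Scalable Bayesian inference for nonlinear conservation laws. arXiv:2605.31127, 2026.
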